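# A One-Stage Convergence Analysis of Distributed SGD with Global Top-k Gradient Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Top-k (gTop-k) sparsification lowers the communication cost of synchronous stochastic gradient descent (S-SGD). Shi *et al.* [2019a] proved that it converges on smooth non-convex objectives. Their proof, like the simplest later one we know, has two stages: it bounds the gradient residual at every iteration, and then inserts that bound into a descent argument. We prove their theorem in one stage, for every learning rate schedule it admits, without bounding the residual. The idea is to apply the usual descent inequality to the objective plus a quadratic penalty centered at the current model. For general schedules, this simplifies the structure of the proof but does not reduce the number of elementary inequalities. For a fixed learning rate it does both, because a constant penalty suffices.

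## 1 Introduction

To minimize $f:\mathbb{R}^d\to\mathbb{R}$ with $P$ workers, S-SGD updates a shared model $v_t$ by

$$v_{t+1}=v_t-\alpha_tG_t,\qquad G_t=\frac1P\sum_{p=1}^PG_t^p(v_t), \tag{1}$$

where $\alpha_t$ is the learning rate and $G_t^p(v_t)$ is the stochastic gradient of worker $p$. When $d$ is large, forming this average is expensive. Top-k sparsification lets each worker send only $k$ coordinates and keep the rest as a residual. The gTop-k scheme [Shi *et al.*, 2019b] also truncates the partial sums along a reduction tree, which lowers the communication cost from $O(kP)$ to $O(k\log P)$.

The main theorem of [Shi *et al.*, 2019a] bounds a weighted average of the squared gradient norms along gTop-k S-SGD. Its proof derives a recursion for the residual, solves it, and applies the solution to an auxiliary sequence.

We observe that a single function can account for both the objective and the residual:

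$$h(y)=f(y)+\frac{\mu}{2}\|y-v_t\|^2 .$$

The penalty has zero gradient at $v_t$, so $G_t$ is also an unbiased stochastic gradient of $h$ at that point. Our contributions are as follows:

- We prove the theorem of [Shi *et al.*, 2019a] from one descent inequality for $h$, with smaller constants and no further restriction on the schedule. Two points in the printed statement need correction, as Section 4.3 explains.
- We show that the constant choice $\mu=L$, where $L$ is the smoothness constant of $f$, gives a still shorter proof for fixed learning rates. It also gives convergence for general schedules without the theorem's schedule condition.

## 2 Related Work

Analyses of SGD with residual accumulation commonly take one of two forms.

In two-stage analyses, the residual is estimated first. The auxiliary sequence they use, which we also use, comes from perturbed iterate analysis [Mania *et al.*, 2017] and was applied to sparsification in [Stich *et al.*, 2018; Alistarh *et al.*, 2018]. The latter paper also introduced a schedule condition of the type used below. Karimireddy *et al.* [2019] gave a short non-convex proof for fixed learning rates, and Stich and Karimireddy [2020] removed its bounded gradient assumption. The simplest proof we know for general schedules is that of Zou *et al.* [2022]. It is written for bidirectional Top-k, but it carries over to our setting and already gives the constants of our Theorem 1.

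In Lyapunov analyses, a descent inequality and a separate error recursion are added with suitable weights. Stich [2020] used this method to avoid unrolling the recursion, and related potentials appear in [Richtárik *et al.*, 2021; Gao *et al.*, 2023]. Our potential belongs to this family. Adding a quadratic to a non-convex objective is also familiar from proximal analysis [Davis and Drusvyatskiy, 2019].

Our argument differs from these in two respects. 1) The descent inequality is applied directly to the penalized objective, so no separate residual recursion is derived. 2) The penalty weight is free, so the same inequality handles both general schedules and fixed learning rates. The contribution is the proof, and we claim no new order of convergence.

## 3 The Algorithm of gTop-k S-SGD

The operator gTopK takes one vector $a^p$ from each worker and keeps its $k$ entries of largest magnitude. It then adds these sparse vectors in pairs, keeping the $k$ entries of largest magnitude, with their signs, after each addition. It returns the final vector $u$ and binary masks $m^p$ marking the entries that reached $u$. Thus $u=\sum_p m^p\odot a^p$.

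**Algorithm 1** gTop-k S-SGD

Start from $v_0=0$ and $\epsilon_0^p=0$. For $t=0,\dots,T-1$:

1. Each worker forms $a_t^p=\epsilon_t^p+\alpha_tG_t^p(v_t)$.
2. The workers compute $(u_t,m_t^1,\dots,m_t^P)=\mathrm{gTopK}(a_t^1,\dots,a_t^P)$.
3. Each worker stores $\epsilon_{t+1}^p=a_t^p-m_t^p\odot a_t^p$.
4. The model becomes $v_{t+1}=v_t-u_t/P$.

Let $\epsilon_t$, $a_t$ and $G_t$ denote averages over the workers. Then $a_t=\epsilon_t+\alpha_tG_t$ and $\epsilon_{t+1}=a_t-u_t/P$. The auxiliary sequence $x_t=v_t-\epsilon_t$ therefore satisfies

$$x_0=v_0,\qquad x_{t+1}=v_t-a_t=x_t-\alpha_tG_t. \tag{2}$$

## 4 Convergence Analysis

### 4.1 Notations and Assumptions

We use the hypotheses on which the proof in [Shi *et al.*, 2019a] rests. The function $f$ has a minimizer $x^*$ and is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz in the Euclidean norm. The learning rates are positive and deterministic. With $\mathcal F_t$ the history before $G_t$ is sampled and $B$ the total mini-batch size,

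$$\mathbb{E}[G_t\mid\mathcal F_t]=\nabla f(v_t),\qquad \mathbb{E}\|G_t\|^2\le\sigma^2:=\frac{M^2}{B}. \tag{3}$$

The assumption on gTopK is needed only for the vectors that the algorithm encounters.

**Assumption 1.** *For every $t$,*

$$\mathbb{E}\|a_t-u_t/P\|^2\le\mathbb{E}\|a_t-\mathrm{randomK}(a_t)\|^2,$$

*where* randomK *keeps $k$ uniformly chosen coordinates and sets the others to zero.*

Since randomK discards each coordinate with probability $\gamma=1-k/d$, the right-hand side equals $\gamma\,\mathbb{E}\|a_t\|^2$. By (2), Assumption 1 says that

$$\mathbb{E}\|x_{t+1}-v_{t+1}\|^2\le\gamma\,\mathbb{E}\|x_{t+1}-v_t\|^2. \tag{4}$$

Write $\Delta=f(x_0)-f(x^*)$ and

$$g_t=\sqrt{\mathbb{E}\|\nabla f(v_t)\|^2},\qquad r_t=\sqrt{\mathbb{E}\|x_t-v_t\|^2},\qquad \Phi_t(\lambda)=2\,\mathbb{E}f(x_t)+\lambda r_t^2 .$$

These quantities are finite by (2)–(4) and smoothness. Jensen's inequality gives $g_t\le\sigma$. For every $\lambda\ge0$, we have $\Phi_0(\lambda)=2f(x_0)$ and $\Phi_T(\lambda)\ge2f(x^*)$.

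The only result from optimization that we quote is the descent inequality [Nesterov, 2004, Lemma 1.2.3]: every $K$-smooth function $h$ satisfies

$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac K2\|y-x\|^2\quad\text{for all }x,y. \tag{5}$$

### 4.2 Main Results

**Lemma 1.** *Let $\lambda\ge0$ and $\mu=\gamma\lambda$. For every $t\ge0$,*

$$\Phi_{t+1}(\lambda)\le\Phi_t(\mu)-2\alpha_tg_t^2+(L+\mu)\big(2\alpha_tg_tr_t+\alpha_t^2\,\mathbb{E}\|G_t\|^2\big). \tag{6}$$

*Proof.* The function $h(y)=f(y)+\frac\mu2\|y-v_t\|^2$ is determined by $\mathcal F_t$ and is $K$-smooth with $K=L+\mu$. Moreover, $\nabla h(v_t)=\nabla f(v_t)=\mathbb{E}[G_t\mid\mathcal F_t]$. Using first (4), and then (5) with (2),

$$\Phi_{t+1}(\lambda)\le2\,\mathbb{E}h(x_{t+1})\le\Phi_t(\mu)-2\alpha_t\,\mathbb{E}\langle\nabla h(x_t),\nabla h(v_t)\rangle+K\alpha_t^2\,\mathbb{E}\|G_t\|^2 .$$

Since $\|\nabla h(x_t)-\nabla h(v_t)\|\le K\|x_t-v_t\|$, the Cauchy–Schwarz inequality shows that the expected inner product is at least $g_t^2-Kg_tr_t$. □

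**Theorem 1.** *Under the assumptions of Section 4.1, let $\eta>0$ and $\tau=\gamma(1+\eta)$. Suppose that, for some $D>0$,*

$$\sum_{i=1}^t\tau^i\,\frac{\alpha_{t-i}^2}{\alpha_t}\le D\quad\text{for all }t\ge1. \tag{7}$$

*Then, for every $T\ge1$, Algorithm 1 satisfies*

$$\sum_{t=0}^{T-1}\alpha_t\,\mathbb{E}\|\nabla f(v_t)\|^2\le2\Delta+\Big(L+\frac{L^2D}{\eta}\Big)\frac{M^2}{B}\sum_{t=0}^{T-1}\alpha_t^2 . \tag{8}$$

*In particular, it satisfies the bound of [Shi et al., 2019a, Theorem 1], with sums over the $T$ steps performed:*

$$\frac{\sum_t\alpha_t\,\mathbb{E}\|\nabla f(v_t)\|^2}{\sum_t\alpha_t}\le\frac{4\Delta}{\sum_t\alpha_t}+\Big(L+\frac{2L^2D}{\eta}\Big)\frac{2M^2}{B}\,\frac{\sum_t\alpha_t^2}{\sum_t\alpha_t}. \tag{9}$$

*Proof.* Put $\lambda_t=L^2\sum_{j=t}^{T-1}\tau^{j-t}\alpha_j$, so that $\lambda_T=0$ and $\lambda_t=L^2\alpha_t+\tau\lambda_{t+1}$. Apply Lemma 1 with $\lambda=\lambda_{t+1}$, and bound its two cross terms by

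$$2L\alpha_tg_tr_t\le\alpha_tg_t^2+L^2\alpha_tr_t^2,\qquad 2\mu\alpha_tg_tr_t\le\mu\eta r_t^2+\frac{\mu}{\eta}\alpha_t^2\sigma^2 .$$

The total coefficient of $r_t^2$ is then $L^2\alpha_t+(1+\eta)\mu=\lambda_t$. Hence

$$\alpha_tg_t^2\le\Phi_t(\lambda_t)-\Phi_{t+1}(\lambda_{t+1})+\Big(L+\frac{\tau\lambda_{t+1}}{\eta}\Big)\alpha_t^2\sigma^2 .$$

Sum over $t<T$. The $\Phi$ terms telescope to at most $2\Delta$, and (7) gives

$$\sum_{t=0}^{T-1}\tau\lambda_{t+1}\alpha_t^2=L^2\sum_{j=1}^{T-1}\alpha_j\sum_{t<j}\tau^{j-t}\alpha_t^2\le L^2D\sum_{j=1}^{T-1}\alpha_j^2 . \tag{10}$$

This proves (8), and dividing by $\sum_t\alpha_t$ gives (9). □

The proof of the main theorem is now complete. The varying weights serve only to match condition (7), and a constant weight gives a shorter argument. Let $c=d/k$ be the compression ratio.

**Theorem 2.** *Under the assumptions of Section 4.1, every schedule satisfies*

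$$\sum_{t=0}^{T-1}\alpha_tg_t^2\le\Delta+L\sum_{t=0}^{T-1}\alpha_t^2\big(\mathbb{E}\|G_t\|^2+2(c-1)g_t^2\big). \tag{11}$$

*Proof.* If $c=1$, then $r_t=0$, and we sum (6) with $\lambda=0$. Otherwise take $\lambda=L/\gamma$, so that $\mu=L$ and $\lambda-\mu=L/(c-1)$. Substituting $4\alpha_tg_tr_t\le r_t^2/(c-1)+4(c-1)\alpha_t^2g_t^2$ into (6) gives

$$\Phi_{t+1}(\lambda)\le\Phi_t(\lambda)-2\alpha_tg_t^2+2L\alpha_t^2\big(\mathbb{E}\|G_t\|^2+2(c-1)g_t^2\big).$$

Sum over $t<T$ and divide by two. □

The right-hand side of (11) is at most $\Delta+(2c-1)L\sigma^2\sum_t\alpha_t^2$. The weighted average in (9) therefore tends to zero whenever $\sum_t\alpha_t\to\infty$ and $\sum_t\alpha_t^2/\sum_t\alpha_t\to0$, whether or not (7) holds.

**Corollary 1.** *For a fixed learning rate $\alpha$,*

$$\frac1T\sum_{t=0}^{T-1}g_t^2\le\frac{2\Delta}{\alpha T}+2L\sigma^2\alpha+4(c-1)^2L^2\sigma^2\alpha^2 . \tag{12}$$

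*This implies (9) for every pair $\eta,D$ satisfying (7).*

*Proof.* To obtain (12), insert $2(c-1)L\alpha^2g_t^2\le\frac12\alpha g_t^2+2(c-1)^2L^2\alpha^3\sigma^2$ into (11) and rearrange.

For (9), it suffices to show that $D/\eta\ge(c-1)^2\alpha$. This is clear if $c=1$. If $c>1$, then (7) forces $\tau<1$, which means $1/\eta>c-1$. It also forces $D\ge\alpha\tau/(1-\tau)\ge\alpha\gamma/(1-\gamma)=(c-1)\alpha$. □

### 4.3 Discussion

**Comparison of the proofs.** The proof of Theorem 1 needs neither the solved residual recursion nor the resulting moment bound, which are Lemma 2 and Corollary 1 of [Shi *et al.*, 2019a]. Both have counterparts in [Zou *et al.*, 2022]. It also avoids the original proof's final passage from $\nabla f(x_t)$ to $\nabla f(v_t)$.

For general schedules, the gain over [Zou *et al.*, 2022] is limited to structure. Both proofs use Young's inequality twice, and the exchange of sums in (10) does the bookkeeping that unrolling does there. For fixed learning rates the gain is larger: Theorem 2 uses one descent inequality, one Young inequality and one telescoping sum, with no parameter $\eta$ and no unrolling. We have not found an equally short argument for all schedules satisfying (7).

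**The compression ratio.** With $\alpha=\theta\sqrt{B/T}$ for a constant $\theta>0$, inequality (12) becomes

$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\|\nabla f(v_t)\|^2\le\frac{2\theta^{-1}\Delta+2\theta LM^2}{\sqrt{BT}}+\frac{4(c-1)^2L^2M^2\theta^2}{T}.$$

The factor $(c-1)^2$ replaces $c^3-c$ in [Shi *et al.*, 2019a] and has the order found in [Karimireddy *et al.*, 2019]. When $4(c-1)L\alpha\le1$, (11) shows directly that the last term can be omitted, in line with the rates of [Stich and Karimireddy, 2020].

**The printed statement.** Our formulation corrects two points in [Shi *et al.*, 2019a]. The examples showing that the corrections are needed both take $P=k=d=1$ and $f(y)=-\cos(y-x^*)$. Then $L=1$, and (7) holds with $D=\eta=1$ for every schedule.

First, the printed sums run over $1\le t\le T$, although the telescoping starts at $f(x_0)$ and the first step uses $\alpha_0$. Running our proof with $T+1$ steps and using (10) gives (8) over the printed range, with one extra term $L\sigma^2\alpha_0^2$. The printed inequality thus holds verbatim whenever $\alpha_0^2\le\sum_{t=1}^T\alpha_t^2$, and in particular for fixed learning rates.

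In general, however, $\alpha_0$ cannot be ignored. Take $x^*=0$, gradient noise uniform on $\{-1,1\}$, $\alpha_0=\pi/2$ and $T=1$. The printed left-hand side equals $1$, while the right-hand side tends to zero with $\alpha_1$.

Second, the moment bound in (3) is presented there as a consequence of a per-sample bound $M^2$. Averaging reduces the variance but not the mean, so (3) must be treated as a hypothesis. To see this, take $x^*=\pi/2$, exact gradients and $\alpha=\pi$. The per-sample bound holds with $M=1$ for every $B$. The iterates alternate between $0$ and $\pi$, so $g_t=1$, which violates (9) for large $B$ and $T$.

## 5 Conclusion

The convergence theorem for gTop-k S-SGD follows from the descent inequality for a penalized objective, with no separate estimate of the residual. Weights computed from the schedule give the theorem in full. A constant weight gives a shorter proof for fixed learning rates and shows that convergence itself does not require the schedule condition.

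## References

[Alistarh *et al.*, 2018] Dan Alistarh, Torsten Hoefler, Mikael Johansson, et al. The convergence of sparsified gradient methods. In *NeurIPS*, 2018.

[Davis and Drusvyatskiy, 2019] Damek Davis and Dmitriy Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

[Gao *et al.*, 2023] Yuan Gao, Rustem Islamov, and Sebastian U. Stich. EControl: Fast distributed optimization with compression and error control. *arXiv:2311.05645*, 2023.

[Karimireddy *et al.*, 2019] Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

[Mania *et al.*, 2017] Horia Mania, Xinghao Pan, Dimitris Papailiopoulos, et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.

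[Nesterov, 2004] Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Richtárik *et al.*, 2021] Peter Richtárik, Igor Sokolov, and Ilyas Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

[Shi *et al.*, 2019a] Shaohuai Shi, Kaiyong Zhao, Qiang Wang, Zhenheng Tang, and Xiaowen Chu. A convergence analysis of distributed SGD with communication-efficient gradient sparsification. In *IJCAI*, 2019.

[Shi *et al.*, 2019b] Shaohuai Shi, Qiang Wang, Kaiyong Zhao, et al. A distributed synchronous SGD algorithm with global Top-k sparsification for low bandwidth networks. In *IEEE ICDCS*, 2019.

[Stich, 2020] Sebastian U. Stich. On communication compression for distributed optimization on heterogeneous data. *arXiv:2009.02388*, 2020.

[Stich and Karimireddy, 2020] Sebastian U. Stich and Sai Praneeth Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *Journal of Machine Learning Research*, 21, 2020.

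[Stich *et al.*, 2018] Sebastian U. Stich, Jean-Baptiste Cordonnier, and Martin Jaggi. Sparsified SGD with memory. In *NeurIPS*, 2018.

[Zou *et al.*, 2022] William Zou, Hans De Sterck, and Jun Liu. Downlink compression improves TopK sparsification. *arXiv:2209.15203*, 2022.
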